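# A SHORT PROOF OF CONSISTENCY OF THE LEAST WEIGHTED SQUARES UNDER CORRECTED CONDITIONS

Claude

*Autonomous unpublished manuscript*

A theorem of Víšek (2011) asserts weak consistency of all solutions of the least weighted squares normal equations under heteroscedasticity. Two examples show that it is false as printed. We prove it, with strong consistency, after adding two conditions on which the original proof relies. The first is that the error scales satisfy $n^{-1}\sum_{i\le n}|\sigma_i-1|\to0$. The second is that every hyperplane through the origin has design probability smaller than the limiting proportion of positive weights. The second condition is necessary, and the first can be replaced by identification at the limiting distributions of the scales. The proof takes one weak limit of the observations together with their weights.

*Keywords:* least weighted squares, strong consistency, heteroscedasticity, Skorokhod representation

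*Classification:* 62F35, 62J05, 62F12

## 1. THE MODEL, THE ESTIMATOR AND ITS NORMAL EQUATIONS

Vectors are columns, a prime denotes transposition and $\|\cdot\|$ is the Euclidean norm. The observations follow the model

$$Y_i=X_i'\beta^0+e_i,\qquad i=1,2,\dots,$$

with $\beta^0\in R^p$. After a translation of the parameter we have $\beta^0=0$, so the residuals are $r_i(\beta)=e_i-X_i'\beta$. Let $r^2_{(1)}(\beta)\le\dots\le r^2_{(n)}(\beta)$ be the first $n$ squared residuals in increasing order.

**Definition 1.1.** For a weight function $w$, a *least weighted squares* (LWS) estimator is a minimizer over $R^p$ of $\sum_{k=1}^n w\left(\frac{k-1}{n}\right)r^2_{(k)}(\beta)$.

Put $F^{(n)}_\beta(r)=n^{-1}\#\{j\le n:|r_j(\beta)|<r\}$. The *normal equations* are

$$\Psi^{(n)}(\beta):=\frac1n\sum_{i=1}^n w\left(F^{(n)}_\beta(|r_i(\beta)|)\right)X_i\,r_i(\beta)=0. \tag{1}$$

Theorem 2.8 of Víšek [10] claims that every sequence of solutions of (1) is weakly consistent. Its proof takes some twenty pages. It uses uniform bounds for empirical distribution functions, obtained by embedding in a Wiener process, then a separate localization of the solutions, a covering argument and several continuity lemmas. The earlier homoscedastic proofs, by Víšek [9] and Mašíček [7], are described in [10] as very complicated. An instrumental version is treated in [11].

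Related results concern identically distributed data. Zuo [12] treats the least trimmed squares minimizer through a generalized Glivenko–Cantelli theorem. Fasano, Maronna, Sued and Yohai [5] derive consistency of M- and S-estimators from weak continuity, under a bound on the mass of hyperplanes similar to $\mathcal H3$ below. Le [6] proves convergence of the critical points of rank-weighted risks, for nondecreasing weights and compact parameter sets, from the stability of optimal transport plans.

Two ideas below are borrowed. Applying Skorokhod's representation to the empirical measures of a fixed sample path is a device of Cuesta and Matrán [2, 3], also used for trimmed $k$-means in [4]. The count of large weights in Step 2 of our proof comes from [10, Lemma 2.2]. What shortens the proof is to carry the weights as an extra coordinate, much like a transport plan in [6]. The equations then become linear, and their solutions converge without any prior localization.

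**Conditions $\mathcal H1$.** The function $w:[0,1]\to[0,1]$ is nonincreasing, and $b_w:=\sup\{u:w(u)>0\}$ is positive.

**Conditions $\mathcal H2$.** We have $e_i=\sigma_i\varepsilon_i$ with constants $\sigma_i\in[s,S]\subset(0,\infty)$. The pairs $(X_i,\varepsilon_i)$ are independent copies of $(X,\varepsilon)$, where $X$ and $\varepsilon$ are independent, $\varepsilon$ has a continuous distribution function, $E\|X\|^2<\infty$ and $E|\varepsilon|<\infty$.

Under these conditions an LWS estimator exists and almost surely solves (1), see Lemma A.2.

For a probability measure $\nu$ on $[s,S]$, take $\sigma\sim\nu$ independent of $(X,\varepsilon)$. Write $r(\beta)=\sigma\varepsilon-X'\beta$ and

$$F_{\nu,\beta}(r)=P(|r(\beta)|<r),\qquad \Psi_\nu(\beta)=E\left[w\left(F_{\nu,\beta}(|r(\beta)|)\right)X\,r(\beta)\right].$$

Conditioning on $(X,\sigma)$ shows that $F_{\nu,\beta}$ is continuous. In this notation, the hypotheses of [10, Theorem 2.8] are the following.

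- $\mathcal C1'$: the function $w:[0,1]\to[0,1]$ is nonincreasing and Lipschitz, with $w(0)=1$.
- $\mathcal C2$: $\mathcal H2$ holds, $\varepsilon$ has a bounded density, mean 0 and variance 1, and $E\|X\|^{2q}<\infty$ for some $q>1$.
- $\mathcal C3$: the only zero of $\Psi_{\delta_1}$ is $0$, and $n^{-1}\sum_{i\le n}\sigma_i\to1$. Here $\delta_1$ is the point mass at 1.

**Remark 1.2.** These hypotheses do not imply consistency, so the printed theorem cannot be proved. There are two independent gaps.

First, Lemma 2.1 of [10] asserts the existence of $a>0$ and $b\in(0,1)$ with $w(b)>0$ and $\sup_{\|v\|=1}P((X'v)^2<a)<b$. This can fail for a dummy regressor, and the theorem fails with it (Example A.5).

Second, Lemma 2.4 of [10] needs

$$\frac1n\sum_{i=1}^n|\sigma_i-1|\to0, \tag{2}$$

but it is then applied under $n^{-1}\sum\sigma_i\to1$ alone. Under this weaker assumption even the LWS estimator itself can be inconsistent (Example A.6).

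We therefore add the following consequence of the assertion of [10, Lemma 2.1]. It is necessary for the theorem, by Lemma A.4.

**Condition $\mathcal H3$.** For every $v\ne0$ we have $P(X'v=0)<b_w$.

**Remark 1.3.** This holds when hyperplanes through the origin have probability zero, for instance when $X$ consists of an intercept and regressors with a joint density. It also follows from $\mathcal C3$ when $w>0$ on $[0,1)$, because $X'v=0$ almost surely would give $\Psi_{\delta_1}(v)=\Psi_{\delta_1}(0)=0$.

## 2. ALL SOLUTIONS OF THE NORMAL EQUATIONS CONVERGE

Let $\nu_n$ be the empirical distribution of $\sigma_1,\dots,\sigma_n$, and let $\mathcal L$ be the set of weak limit points of $\{\nu_n\}$. Under (2) we have $\mathcal L=\{\delta_1\}$. Let $P_n$ be the empirical distribution of $(X_i,e_i)$, $i\le n$. Only the following lemma uses the randomness of the sample.

**Lemma 2.1.** Under $\mathcal H2$ there is an event $\Omega_0$ of probability one on which:

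(i) if $\nu_n\to\nu$ weakly along a subsequence, then along it $P_n$ converges weakly to the law of $(X,\sigma\varepsilon)$, where $\sigma\sim\nu$ is independent of $(X,\varepsilon)$;

(ii) the function $T(x,y)=\|x\|^2+\|x\||y|$ is uniformly integrable with respect to $\{P_n\}$.

*Proof.* Take a countable, uniformly dense family of continuous functions $g$ with compact support in $R^{p+1}$. By the strong law for independent bounded variables, almost surely for all these $g$,

$$\int g\,dP_n-\int E\,g(X,t\varepsilon)\,\nu_n(dt)\to0 .$$

Since $t\mapsto E\,g(X,t\varepsilon)$ is bounded and continuous, (i) follows.

The variables $V_i=T(X_i,S\varepsilon_i)$ are i.i.d. and integrable, and they dominate $T(X_i,e_i)$. Hence almost surely, for all integers $k$,

$$\limsup_n\int_{\{T>k\}}T\,dP_n\le E\left[V_1I\{V_1>k\}\right].$$

The right side tends to zero as $k\to\infty$, which gives (ii). □

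**Condition $\mathcal H4$** (identification). For every $\nu\in\mathcal L$ and every $\beta\ne0$ we have $\Psi_\nu(\beta)\ne0$.

**Theorem 2.2.** Let $\mathcal H1$–$\mathcal H3$ hold. On $\Omega_0$, every sequence $\{\beta_n\}$ with $\Psi^{(n)}(\beta_n)\to0$ is bounded, and each of its limit points is a zero of $\Psi_\nu$ for some $\nu\in\mathcal L$. If $\mathcal H4$ also holds, then $\beta_n\to\beta^0=0$.

*Proof.* Fix a sample path in $\Omega_0$ and an arbitrary subsequence. It suffices to find a further subsequence along which $\beta_n$ converges to a zero of some $\Psi_\nu$, $\nu\in\mathcal L$. As $[s,S]$ is compact, we may assume that $\nu_n\to\nu$.

*Step 1. Passing to the limit together with the weights.* Consider the empirical distribution of the $n$ triples

$$\left(X_i,\ e_i,\ w\big(F^{(n)}_{\beta_n}(|r_i(\beta_n)|)\big)\right),\qquad i\le n .$$

These distributions are tight, by Lemma 2.1(i) and because $0\le w\le1$. By Lemma A.1(a), along a further subsequence they are the laws of random vectors

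$$(\xi_n,\eta_n,W_n)\to(\xi,\eta,W)\quad\text{almost surely}$$

on an auxiliary probability space, whose probability and expectation we denote by $\tilde P$ and $\tilde E$. The pair $(\xi,\eta)$ has the law of $(X,\sigma\varepsilon)$. By Lemma 2.1(ii) and Lemma A.1(b),

$$a_n:=\tilde E[W_n\xi_n\eta_n]\to a:=\tilde E[W\xi\eta],\qquad A_n:=\tilde E[W_n\xi_n\xi_n']\to A:=\tilde E[W\xi\xi'].$$

By construction,

$$\Psi^{(n)}(\beta_n)=a_n-A_n\beta_n. \tag{3}$$

*Step 2. The matrix $A$ is positive definite.* Given $v\neq0$, use $\mathcal H3$ to choose $b$ with $P(X'v=0)<b<b_w$, so that $w(b)>0$. The $\lceil nb\rceil$ observations with the smallest absolute residuals satisfy $F^{(n)}_{\beta_n}(|r_i(\beta_n)|)<b$. Therefore $\tilde P(W_n\ge w(b))\ge b$, and Lemma A.1(b) gives

$$\tilde P(W\ge w(b))\ge b>\tilde P(\xi'v=0).$$

Thus $v'Av=\tilde E[W(\xi'v)^2]>0$. Now (3) shows that $\beta_n\to\beta:=A^{-1}a$.

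*Step 3. Identifying the limiting weight.* Since $\beta_n\to\beta$, almost surely

$$\rho_n:=|\eta_n-\xi_n'\beta_n|\to\rho:=|\eta-\xi'\beta|.$$

The distribution function of $\rho_n$ is $F^{(n)}_{\beta_n}$, and that of $\rho$ is the continuous function $F_{\nu,\beta}$. By Lemma A.1(c) the former converges uniformly to the latter, so $F^{(n)}_{\beta_n}(\rho_n)\to F_{\nu,\beta}(\rho)$ almost surely. This limit is uniformly distributed, so it almost surely avoids the countably many discontinuities of $w$. Since $W_n=w(F^{(n)}_{\beta_n}(\rho_n))$ almost surely, we get $W=w(F_{\nu,\beta}(\rho))$. Consequently

$$\Psi_\nu(\beta)=\tilde E[W\xi(\eta-\xi'\beta)]=a-A\beta, \tag{4}$$

which is zero. □

**Corollary 2.3** (Theorem 2.8 of [10], corrected). Let $\mathcal C1'$, $\mathcal C2$, $\mathcal C3$ and (2) hold. If $\mathcal H3$ holds, every sequence of solutions of (1) is strongly, and hence weakly, consistent. If $\mathcal H3$ fails, some sequence of solutions is not weakly consistent.

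*Proof.* Conditions $\mathcal C1'$ and $\mathcal C2$ imply $\mathcal H1$ and $\mathcal H2$. By (2) we have $\mathcal L=\{\delta_1\}$, so $\mathcal C3$ implies $\mathcal H4$. Apply Theorem 2.2 for the first claim and Lemma A.4 for the second. □

For the usual symmetric error laws, neither (2) nor $\mathcal C3$ has to be assumed.

**Corollary 2.4.** Let $\mathcal H1$–$\mathcal H3$ hold, and let $\varepsilon$ have an even density which is strictly decreasing on $(0,\infty)$. Then every sequence of solutions of (1) is strongly consistent, whatever the scales $\sigma_i\in[s,S]$.

*Proof.* Lemma A.3 gives $\mathcal H4$. □

## 3. CONCLUDING REMARKS

The proof of Theorem 2.2 uses no result of [10] and no estimate uniform in $\beta$. It also does without the Lipschitz condition, the bounded density and the moment of order $2q$. Since $w$ may jump, it covers least trimmed squares. It gives no rate of convergence.

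Under $\mathcal H1$ and $\mathcal H2$, the conditions $\mathcal H3$ and $\mathcal H4$ are exactly what is needed for all sequences with $\Psi^{(n)}(\beta_n)\to0$ to converge to $0$ on an event of probability one. The necessity of $\mathcal H3$ is Lemma A.4. If $\mathcal H4$ fails, take $\nu\in\mathcal L$ and $\beta\ne0$ with $\Psi_\nu(\beta)=0$. Steps 1 and 3 apply to the constant sequence $\beta_n=\beta$, so (3) and (4) give $\Psi^{(n)}(\beta)\to0$ along a subsequence. Filling in the other indices with LWS estimators gives approximate solutions which do not tend to $0$.

We do not claim that $\mathcal H4$ is necessary for exact solutions, or that $\mathcal H3$ is necessary for the global minimizer alone.

## 4. APPENDIX

The first lemma collects the textbook facts used in Section 2. For (a) and (b) see [1, Sections 16 and 29], and for (c) see [8, Lemma 2.11]. The rest of the Appendix is not used in the proof of Theorem 2.2.

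**Lemma A.1.**

(a) (Helly, Skorokhod.) Every tight sequence of probability measures on $R^d$ has a subsequence whose terms are the laws of almost surely convergent random vectors on a common probability space.

(b) Let $Z_n\to Z$ almost surely. Then $P(Z\in K)\ge\limsup_nP(Z_n\in K)$ for closed $K$. If $\{Z_n\}$ is uniformly integrable, then $EZ_n\to EZ$.

(c) (Pólya.) If real variables $Z_n$ converge in law to $Z$, and $Z$ has a continuous distribution function, then $\sup_r|P(Z_n<r)-P(Z<r)|\to0$.

The next lemma follows [10, Theorem 1.2 and Remark 1.3], with ties taken into account.

**Lemma A.2.** Under $\mathcal H2$, the following holds almost surely for every set $J$ of $m$ indices and all $c_1\ge\dots\ge c_m\ge0$. The function $Q(\beta)=\sum_kc_kr^2_{(k)}(\beta)$, formed from the observations in $J$, attains its minimum. Every minimizer satisfies

$$\sum_{i\in J}c_{k(i)}X_ir_i(\beta)=0,\qquad k(i)=1+\#\{j\in J:|r_j(\beta)|<|r_i(\beta)|\}.$$

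*Proof.* By the rearrangement inequality, $Q$ is the minimum of the nonnegative quadratics $\sum_{i\in J}c_{\pi(i)}r_i^2(\beta)$ over bijections $\pi:J\to\{1,\dots,m\}$. So a minimizer exists. It can be chosen measurably among the finitely many weighted least squares fits of minimal norm.

Let $\beta$ be any minimizer and $\pi$ any ranking of the $|r_i(\beta)|$. Then $\beta$ minimizes the corresponding quadratic, so $\sum c_{\pi(i)}X_ir_i(\beta)=0$. Suppose that $r_j(\beta)=\pm r_i(\beta)\neq0$ and $c_{\pi(i)}\ne c_{\pi(j)}$. Exchanging the two ranks and subtracting the equations gives $X_ir_i(\beta)=X_jr_j(\beta)$. Hence $X_j=\pm X_i$ with the same sign, and so $e_j=\pm e_i$. Almost surely this happens for no pair $i\ne j$. Therefore $c_{\pi(i)}=c_{k(i)}$ whenever $r_i(\beta)\ne0$. □

The following is the standard reflection argument for symmetric unimodal densities.

**Lemma A.3.** Let $\mathcal H1$ and $\mathcal H2$ hold, and let $P(X'v=0)<1$ for all $v\ne0$. Let $\varepsilon$ have an even density which is strictly decreasing on $(0,\infty)$. Then, for every probability measure $\nu$ on $[s,S]$, the only zero of $\Psi_\nu$ is $0$.

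*Proof.* The density $h$ of $\sigma\varepsilon$ is also even and strictly decreasing on $(0,\infty)$. The function $g(r)=r\,w(F_{\nu,\beta}(|r|))$ is odd, nonnegative for $r>0$ and positive for small $r>0$. Oddness gives $\Psi_\nu(0)=0$. For $\beta\ne0$ put $M=|X'\beta|$. Conditioning on $X$ yields

$$\beta'\Psi_\nu(\beta)=E\left[M\int_0^\infty g(r)\{h(r+M)-h(r-M)\}\,dr\right].$$

This is negative, because $P(M>0)>0$ and $|r-M|<r+M$ for $r,M>0$. □

**Lemma A.4.** Let $\mathcal H1$ and $\mathcal H2$ hold, and let $\mathcal H3$ fail. Then there are measurable solutions $\beta_n$ of (1) with $\liminf_nP(\|\beta_n\|\ge n)\ge\frac12$.

*Proof.* Take $v\ne0$ with $\gamma:=P(X'v=0)\ge b_w$. Put $J=\{i\le n:X_i'v=0\}$ and $m=\#J$, and let $B_n=\{m>n\gamma\}\cup\{m=n\}$. If $\gamma<1$, then $P(B_n)\to\frac12$ by the central limit theorem. If $\gamma=1$, then $P(B_n)=1$.

On $B_n$, let $\tilde\beta$ be the minimizer from Lemma A.2 for $J$ and $c_k=w(\frac{k-1}{n})$. Replacing $\tilde\beta$ by $\tilde\beta+\lambda v$ leaves the residuals in $J$ unchanged. For large $\lambda$, all other residuals exceed them in absolute value. Any such other observation has weight at most $w(m/n)=0$, while $i\in J$ has weight $c_{k(i)}$. So $\tilde\beta+\lambda v$ solves (1) for all large $\lambda$.

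Define $\beta_n$ on $B_n$ by the least positive integer $\lambda$ giving a solution of norm at least $n$. Outside $B_n$, take an LWS estimator. □

**Example A.5** (the printed theorem fails for a dummy regressor). Let $X=(1,D)'$ with $P(D=1)=\frac14$ and $P(D=0)=\frac34$. Take standard normal errors, $\sigma_i\equiv1$ and $w(u)=\max\{1-2u,0\}$. Then $\mathcal C1'$, $\mathcal C2$ and (2) hold, and $\mathcal C3$ holds by Lemma A.3. For $v=(0,1)'$ we have $P(X'v=0)=\frac34>\frac12=b_w$. By Lemma A.4, some sequence of solutions is not weakly consistent.

**Example A.6** (the printed theorem fails when the scales only average to 1). Let $p=1$, $X\equiv1$ and $w(u)=1-u/2$. Let $\sigma_i$ alternate between $\frac12$ and $\frac32$. The polynomial $\phi(t)=1-4t+\frac{10}{3}t^2$ satisfies $|\phi|\le1$ on $[0,1]$, $\phi>0$ on $[0,\frac13]$, and

$$\int_0^1t\,\phi(t)\,dt=\int_0^1t^2\phi(t)\,dt=0. \tag{5}$$

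Let $\zeta$ have the density $\frac12\left(1+\operatorname{sign}(y)\phi(|y|)\right)$ on $[-1,1]$, which is at most 1. Then $|\zeta|$ is uniform on $[0,1]$, and (5) says that $E\zeta=E[\zeta|\zeta|]=0$. With $\varepsilon=\sqrt3\,\zeta$, Conditions $\mathcal C1'$, $\mathcal C2$ and $\mathcal H3$ hold. The factor $\sqrt3$ only rescales the arguments and values of $\Psi_\nu$, so we compute with $\zeta$ in place of $\varepsilon$.

*Condition $\mathcal C3$ holds.* The scales average to 1. The variable $U_\beta=F_{\delta_1,\beta}(|\zeta-\beta|)$ is uniform on $[0,1]$. It equals the mass which the law of $\zeta$ gives to the interval with endpoints $\zeta$ and $2\beta-\zeta$. Hence $U_0=|\zeta|$ and $|U_\beta-U_0|\le2|\beta|$. It follows that

$$\Psi_{\delta_1}(\beta)=-\tfrac34\beta-\tfrac12E[(U_\beta-U_0)\zeta],\qquad \left|\tfrac12E[(U_\beta-U_0)\zeta]\right|\le\tfrac12|\beta| .$$

So $0$ is the only zero of $\Psi_{\delta_1}$.

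*No sequence of solutions is consistent.* Here $\mathcal L=\{\nu\}$ with $\nu=\frac12(\delta_{1/2}+\delta_{3/2})$, and

$$\Psi_\nu(0)=-\frac18\sum_{\sigma,\tau\in\{1/2,\,3/2\}}\sigma\int_0^1t\,\min\{\sigma t/\tau,1\}\,\phi(t)\,dt .$$

The terms with $\sigma\le\tau$ vanish by (5). Applying (5) to the remaining term gives

$$\Psi_\nu(0)=\frac3{16}\int_0^{1/3}t(1-3t)\phi(t)\,dt>0 .$$

By Theorem 2.2, almost surely no sequence of solutions of (1) has $0$ as a limit point. Convergence in probability would give an almost surely convergent subsequence. Hence no sequence of solutions, including the LWS estimator, is weakly consistent.
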